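\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Variance function estimation with unknown smoothness:\\ what aggregation can and cannot achieve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In regression with random design, can one estimator of the conditional variance function be rate optimal over several smoothness classes at once? For the regression function under $L^2$ loss, aggregation provides such an estimator. We show that for the variance function it may not exist, and that the loss is a power of the sample size. For instance, two Sobolev models have minimax mean integrated squared errors $n^{-3/5}$ and $n^{-2/3}$, while their union has $n^{-1/2}$, up to logarithms. For an arbitrary collection of Sobolev or H\"older models and every $L^q$ loss, we determine all families of rate exponents that a single estimator can attain. They are described by one explicit inequality per model and one per pair of models, and a two-sample aggregation procedure attains them. Adaptation to both smoothness indices is possible in $L^1$. It is possible in $L^2$ if and only if the smoothness of the mean is measured in $L^p$ with $p\ge4$, and over H\"older classes if and only if $q\le4$. The results hold in every dimension for a known design density. For an unknown density they hold in dimension at most two, and in every dimension for means of smoothness at most one.
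\\{\bf Keywords:} Conditional variance function, Aggregation, Adaptive estimation, Minimax rates
\end{abstract}

\section{Introduction}
The local level of noise is needed to build confidence statements, to weight observations and to decide when to abstain from predicting~\cite{DHZ}. We observe $n$ independent copies of $(X,Y)\in[0,1]^d\times\mathbb{R}$, where
\[
Y=f^*(X)+W,\qquad \E[W|X]=0,
\]
and we want to estimate $\sigma^2(x)=\E[W^2|X=x]$.

The best procedure depends on the smoothness of two unknown functions, $f^*$ and $\sigma^2$. Zaoui~\cite{Zaoui} therefore proposed to build several candidates on one sample and to aggregate them on another. Besides the risk of the best candidate, the resulting bounds contain an approximation error for $f^*$ and a remainder of order $n^{-1/4}$ or $n^{-1/8}$. When $M$ estimators of the \emph{regression} function are aggregated, the remainder is only $\log(M)/n$~\cite{Tsybakov}. Aggregating the minimax estimators of several nonparametric models then gives one estimator that is rate optimal on all of them. The present paper determines how much of this principle survives for the variance function.

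It can fail in very classical models. Let $d=1$, let the design be uniform and the noise Gaussian, and write $H^\alpha$ for a ball of the usual Sobolev space. Our results give the following minimax mean integrated squared errors, up to logarithmic factors.
\begin{center}
\begin{tabular}{l|c}
Model I: $f^*\in H^{1/8}$, $\sigma^2\in H^3$ & $n^{-3/5}$\\
Model II: $f^*\in H^{1}$, $\sigma^2\in H^1$ & $n^{-2/3}$\\
Union of I and II & $n^{-1/2}$
\end{tabular}
\end{center}
So no aggregate of the two optimal procedures keeps both rates. A local increase in the spread of $Y$ may come from a burst of fast oscillations of $f^*$, which Model I allows, or from a narrow peak of $\sigma^2$, which Model II allows. Each model excludes one of these explanations, and the union excludes neither.

\subsection{Related work}
{\bf Conditional variance estimation}: A sufficiently smooth mean has no first-order effect on the estimation of $\sigma^2$~\cite{HallCarroll,FanYao}. Let $d=1$, and let $f^*$ and $\sigma^2$ be H\"older of known orders $\alpha$ and $\beta$. The minimax squared error is $n^{-4\alpha}\vee n^{-2\beta/(2\beta+1)}$ on a regular grid~\cite{WBCL}. With random design, Shen, Gao, Witten and Han~\cite{Shen} showed that it is
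\begin{equation}\label{eq:shen}
n^{-8\alpha\beta/(4\alpha\beta+2\alpha+\beta)}\vee n^{-2\beta/(2\beta+1)}.
\end{equation}
The gain comes from unusually close pairs of design points, see also~\cite{MSW,Robins}. We use such pairs, together with the second-order projection correction of~\cite{Robins}. From~\cite{WBCL,Shen} we take the idea of hiding variance in a random mean. When $1<\alpha<d/4$, an unknown rough design density changes the exponent even for a constant variance~\cite{AL,DMRW}. We do not treat that regime.

\medskip
{\bf Adaptive estimation}: On a regular grid, Cai and Wang~\cite{CaiWang} adapt to $(\alpha,\beta)$ at a logarithmic cost, both at a point and in $L^2$. They allow spatially inhomogeneous means, under a condition that controls the approximation error of $f^*$ in $L^4$. Durastanti and Shevchenko~\cite{DS} study adaptive thresholding on the sphere with a continuous mean. With random design and a rough mean, adaptation has been studied for a constant variance and for related scalar functionals~\cite{Shen,LMRT}. We know of no earlier result that decides whether \eqref{eq:shen} can be attained adaptively. Related obstructions occur for linear functionals over unions of convex sets~\cite{CaiLow} and for pointwise density estimation under contamination~\cite{LiuGao}. Here the obstruction occurs in the standard regression model and under a global loss.

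\medskip
{\bf Aggregation methods}: For the regression function see~\cite{Tsybakov,Yang}, and~\cite{Gold} for $L^q$ losses. Our selection rule combines pairwise tests in the style of Devroye and Lugosi~\cite{DL} with an ordering of the candidates in the style of Lepski~\cite{Lepski}. The new feature is that each comparison chooses how close the pairs of design points must be, according to the size of the disagreement between the two candidates.

\subsection{Main contribution}
Theorem~\ref{thm:main} gives a necessary and sufficient condition for a family of rate exponents to be attained by one estimator. The collection of models is arbitrary, and the loss is any $L^q$ norm. The theorem has three main consequences.
\begin{enumerate}
\item It gives the minimax exponent of each model. For Sobolev classes this differs from \eqref{eq:shen}.
\item It shows exactly when adaptation is possible. In particular, the exponent of \eqref{eq:shen} can be attained adaptively in $L^2$. At a point it cannot, in contrast with the regular grid.
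\item It gives the price when adaptation fails. Over all Sobolev models $H^\alpha\times H^\beta$ and in $L^2$, one estimator attains half of every minimax exponent, and no estimator attains a larger fraction.
\end{enumerate}
For finitely many models, our upper and lower bounds match up to powers of $\log n$. We do not determine these powers.

\subsection{Outline}
Section~\ref{sec:est} describes the procedure and Section~\ref{sec:main} states the results. Section~\ref{sec:app} applies them to classical smoothness classes. The proofs are in the Appendix.

\medskip\noindent\textbf{Notations.} Norms $\|\cdot\|_p$ and volumes $|A|$ refer to the Lebesgue measure on $[0,1]^d$. The space $W^{\alpha,p}$ is the Sobolev--Slobodeckij space on $[0,1]^d$. It equals $H^\alpha$ for $p=2$ and is the H\"older space for $p=\infty$. The loss index $q\in[1,\infty]$ is fixed. A \emph{parameter} is a quadruple
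\[
\theta=(a,p,b,r),\qquad a>0,\quad p\in[2,\infty],\quad r\in[1,\infty],\quad s:=b-1/r>0 .
\]
It describes a mean in $W^{\alpha,p}$ and a variance in $W^{\beta,r}$, with $\alpha=da$ and $\beta=db$. The condition $s>0$ makes the variance continuous. Primed letters refer to a second parameter $\theta'$.

Let $\JJ=\{2^{jd}:j\ge0\}$. For $K\in\JJ$, $\cQ_K$ is the partition of $[0,1]^d$ into $K$ equal cubes. The $L^p$ distance from $u$ to the piecewise polynomials of degree at most $\ell$ on $\cQ_K$ is $E^\ell_K(u)_p$. For a function $g$ on $[0,1]^d$ we put $\bar g(x,x')=(g(x)+g(x'))/2$. The positive constants $c,C$ may change from line to line. They depend neither on $n$ nor on the distribution within a model.

\section{Aggregation estimators}\label{sec:est}
The inputs of the procedure are parameters $\theta_1,\dots,\theta_M$, target exponents $1/2\ge\rho_1\ge\dots\ge\rho_M\ge0$, a degree $\ell$ and a constant $L_0$. Put $N=n/4$ and $\lambda=\log N$. Draw two independent Poisson variables of mean $N$, and take that many observations from the two halves of the data. This gives samples $\cD_1$ and $\cD_2$. If a half is too small, which has probability at most $Ce^{-cn}$, return zero. We denote the density of $X$ by $\pi$.

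\subsection{Pseudo-observations}
Fix one of the samples and $J\in\JJ$ with $N\le J\le N^2$. In each cell $Q\in\cQ_J$ containing at least two observations, pick two of them at random, $(X,Y)$ and $(X',Y')$. They produce a pair $(U_Q,Z_Q)\in Q^2\times\mathbb R$ as follows.
\begin{itemize}
\item If $\pi$ is unknown, set $U_Q=(X,X')$ and $Z_Q=(Y-Y')^2/2$.
\item If $\pi$ is known, let $\pi_Q$ be the law of $X$ given $X\in Q$. Let $k_Q$ be the kernel of the orthogonal projection $\Pi_Q$ of $L^2(\pi_Q)$ onto the polynomials of degree at most $\ell$. Draw $V\sim\pi_Q$ independently, and use a fair coin to choose $(U_Q,Z_Q)$ between
\[
\big((X,X),\ 2Y^2-4YY'k_Q(X,X')\big)\quad\text{and}\quad\big((V,V),\ 2YY'k_Q(V,X)k_Q(V,X')\big).
\]
\end{itemize}
The expected number of pseudo-observations is of order $m_J=N^2/J$. Their regression function is $\overline{\sigma^2}$ plus a bias due to $f^*$. A larger $J$ gives a smaller bias but fewer data. Summing over the cells that produce a pseudo-observation, define
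\[
S_J(\varphi,g)=\frac1{m_J}\sum_Q\varphi(U_Q)\big(Z_Q-\bar g(U_Q)\big).
\]

\subsection{The candidates}
This step uses $\cD_1$. Call $(K,J)\in\JJ^2$ \emph{admissible} if $J\ge N$ and $\lambda\sqrt{KJ}\le N$. For such a pair, let $\hat g_{K,J}$ minimize $\sum_Q(Z_Q-\bar g(U_Q))^2$ over the piecewise polynomials $g$ of degree at most $\ell$ on $\cQ_K$, using the pseudo-observations at resolution $J$. Put
\[
\cG_\theta=\big\{g:\ 0\le g\le2,\ \ E_K^\ell(g)_r\le L_0K^{-b}\text{ for all }K\in\JJ\big\}.
\]
The candidate $\hat g_\theta$ is a function $g\in\cG_\theta$ such that, for every admissible $(K,J)$, there are $u_1,u_2\ge0$ with
\begin{equation}\label{eq:feas}
|\hat g_{K,J}-g|\le\lambda\Big(\frac{\sqrt{KJ}}N+u_1+u_2\Big),\qquad\|u_1\|_r\le K^{-b},\qquad\|u_2\|_{p/2}\le J^{-2a}.
\end{equation}
For definiteness, take the first such $g$ in a fixed sequence that is dense in $\cG_\theta$ for $\|\cdot\|_\infty$ (see Lemma~\ref{lem:sup}). If there is none, take $g=1$.

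\subsection{Model selection by duels}
This step uses $\cD_2$. Let $h$ be a function with $\|h\|_\infty\le2$ and $\|h\|_q>4/N$. Among the pairs
\[
\tau=2^{-j}\|h\|_\infty\ge1/N\quad(j\ge1),\qquad v=|\{|h|>\tau\}|,
\]
we call the first one that maximizes $\tau v^{1/q}$ the \emph{dominant level} of $h$.

To compare two candidates $g$ and $g'$, let $(\tau,v)$ be the dominant level of $h=g-g'$. If $(N\tau/\lambda)^2v<2^dN$, there is no winner. Otherwise let $J$ be the largest element of $\JJ$ not exceeding $(N\tau/\lambda)^2v$, so that $N\le J\le N^2$. We say that $g$ \emph{beats} $g'$ if
\begin{equation}\label{eq:duel}
S_J\Big(\varphi,\frac{g+g'}2\Big)>0,\qquad\text{where }\ \varphi=\operatorname{sign}(\bar h)\,\mathbf 1\{|\bar h|>\tau/3\}.
\end{equation}
Exchanging $g$ and $g'$ changes the sign of the statistic, so a duel has at most one winner.

Write $\hat g_j=\hat g_{\theta_j}$ and $\delta_j=\lambda^4N^{-\rho_j}$. The aggregate is $\hat\sigma^2=\hat g_{\hat\jmath}$, where
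\begin{equation}\label{eq:agg}
\hat\jmath=\min\big\{j:\ \text{for every }k>j,\ \ \|\hat g_j-\hat g_k\|_q\le\delta_k\ \text{ or }\ \hat g_j\text{ beats }\hat g_k\big\}.
\end{equation}
This set always contains $M$.

\section{Main results}\label{sec:main}
\subsection{Assumptions}
Fix $c_0\in(0,1]$, $B\ge6$ and $L\ge2$.
\begin{assumption}\label{ass:basic}
We have $c_0\le\pi\le1/c_0$, $|f^*|\le1$, $\sigma^2\le2$ and $\E[\exp(W^2/B)|X]\le2$.
\end{assumption}
This covers Gaussian noise and, for a suitable $B$, bounded responses. The model $\cP_\theta$ consists of the laws that satisfy Assumption~\ref{ass:basic} and
\[
\|f^*\|_{W^{\alpha,p}}\le L,\qquad\|\sigma^2\|_{W^{\beta,r}}\le L .
\]
When the design is known, all models are restricted to one given density $\pi$. The risk of a possibly randomized estimator $\hat g$ over a set of laws $\cP$ is
\[
R_n(\hat g,\cP)=\sup_{\cP}\big(\E\|\hat g-\sigma^2\|_q^2\big)^{1/2}.
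\]
Let $\Theta$ be any set of parameters. A function $\rho:\Theta\to[0,\infty)$ is \emph{attainable} if one sequence of estimators satisfies $R_n(\hat g,\cP_\theta)\le n^{-\rho(\theta)+o(1)}$ for every $\theta\in\Theta$.

\begin{assumption}\label{ass:design}
Either $\pi$ is known, or every $\theta\in\Theta$ satisfies $\alpha\le1$ or $d\le\min(p,4)$.
\end{assumption}
This is no restriction when $d\le2$, or when $d\le4$ and the means are H\"older. No smoothness of $\pi$ is ever required.

The results are expressed through two exponents:
\begin{align}
\kappa(\theta,\theta')&=\frac{4a\,(s'+1/q)}{(1+4a)s'+2a+2/p},\label{eq:kappa}\\
\rho^*(\theta)&=\min\Big\{\frac b{2b+1},\ \frac{s+1/q}{2s+1},\ \frac{4ab}{4ab+2a+b},\ \kappa(\theta,\theta)\Big\}.\label{eq:rho}
\end{align}
The exponent $\kappa(\theta,\theta')$ involves the mean class of $\theta$ and the variance class of $\theta'$. It measures the $L^q$ size of a variance peak, allowed by $\theta'$, that the means allowed by $\theta$ can imitate. The first two terms of $\rho^*$ are the dense and sparse exponents of ordinary regression~\cite{DJKP}. The third is the one in \eqref{eq:shen}.

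\subsection{Upper bound for $\hat\sigma^2$}
The upper bound holds on larger models. Let $\ell_0=\ell$ if $\pi$ is known, and $\ell_0=0$ otherwise. Let $\cA_\theta$ be the set of laws satisfying Assumption~\ref{ass:basic}, $\sigma^2\in\cG_\theta$, and $E_J^{\ell_0}(f^*)_p\le L_0J^{-a}$ for all $J\in\JJ$. We recall the classical estimate~\cite{DupontScott}
\begin{equation}\label{eq:jackson}
E_K^\ell(u)_p\le CK^{-\alpha/d}\|u\|_{W^{\alpha,p}}\qquad(0<\alpha\le\ell+1,\ 1\le p\le\infty).
\end{equation}
It shows that $\cP_\theta\subset\cA_\theta$ for $\ell$ and $L_0$ large enough, provided that $\pi$ is known or $\alpha\le1$.

\begin{theorem}\label{thm:upper}
Suppose that $\rho_j\le\rho^*(\theta_j)$ and $\min(\rho_j,\rho_k)\le\kappa(\theta_j,\theta_k)$ for all $j,k$. Then, for $n$ large enough, the aggregate defined by \eqref{eq:agg} satisfies
\[
R_n(\hat\sigma^2,\cA_{\theta_j})\le C(\log n)^4\,n^{-\rho_j},\qquad j=1,\dots,M .
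\]
\end{theorem}
The proof has two parts. First, $\hat g_\theta$ attains the exponent $\rho^*(\theta)$ on its own model. Second, the candidate of the true model beats every candidate that is far from it. Both parts bound the height $\tau$ and the volume $v$ of a single level set. Candidates that are too close to be compared reliably are ranked by their target exponents, and the one with the larger target is preferred. This is why only the smaller of $\rho_j$ and $\rho_k$ is constrained by $\kappa$.

\subsection{Lower bounds}
\begin{theorem}\label{thm:lower}
For all parameters $\theta,\theta'$ and $n$ large enough, every estimator $\hat g$ satisfies
\[
R_n(\hat g,\cP_\theta)\ge\frac{c\,n^{-\rho^*(\theta)}}{(\log n)^3}\qquad\text{and}\qquad R_n(\hat g,\cP_\theta\cup\cP_{\theta'})\ge\frac{c\,n^{-\kappa(\theta,\theta')}}{(\log n)^3}.
\]
This remains true when the noise is Gaussian and $\pi$ is any fixed density with $c_0\le\pi\le1/c_0$.
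\end{theorem}
The second bound compares a homoscedastic model with a model whose mean is zero. It therefore persists however smooth the variance in $\cP_\theta$ and the mean in $\cP_{\theta'}$ are assumed to be.

\subsection{All attainable rates}
\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:design}, a function $\rho:\Theta\to[0,\infty)$ is attainable if and only if
\begin{equation}\label{eq:cond}
\rho(\theta)\le\rho^*(\theta)\quad\text{and}\quad\min\{\rho(\theta),\rho(\theta')\}\le\kappa(\theta,\theta')\qquad\text{for all }\theta,\theta'\in\Theta .
\end{equation}
If $\Theta$ is finite, the factor $n^{o(1)}$ can be taken to be $C(\log n)^4$.
\end{theorem}
In particular, $\rho^*(\theta)$ is the minimax exponent of $\cP_\theta$. Taking $\rho$ constant, the minimax exponent of $\cP_\theta\cup\cP_{\theta'}$ is
\[
\min\{\rho^*(\theta),\ \rho^*(\theta'),\ \kappa(\theta,\theta'),\ \kappa(\theta',\theta)\}.
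\]
All obstructions are pairwise: exponents that are attainable on every two models are attainable on the whole collection. When two models conflict, one exponent must drop to $\kappa$, and giving up accuracy on the other model does not raise it.

\section{Application to classical smoothness classes}\label{sec:app}
\subsection{Sobolev classes and the $L^2$-error}
Take $p=r=q=2$. The second term of \eqref{eq:rho} equals $1/2$. The third is at least the fourth if $a\le1/4$, and at least the first if $a\ge1/4$. Hence
\[
\rho^*(\theta)=\min\Big\{\frac b{2b+1},\ \frac{8ab}{8ab+2b+1}\Big\},\qquad\kappa(\theta,\theta')=\frac{8ab'}{8ab'+2b'+1}.
\]
The unknown mean leaves the minimax exponent unchanged if and only if $a\ge(2b+1)/(8b+8)$. This is strictly more than the H\"older threshold $b/(4b+2)$.

Model I of the introduction has $(a,b)=(1/8,3)$ and $\rho^*=3/10$. Model II has $(a',b')=(1,1)$ and $\rho^*=1/3$. Moreover $\kappa(\theta,\theta')=1/4$ and $\kappa(\theta',\theta)=24/31$. In terms of squared error, the best attainable pairs of rates are therefore $(n^{-3/5},n^{-1/2})$ and $(n^{-1/2},n^{-2/3})$.

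\subsection{When adaptation is possible}
\begin{corollary}\label{cor}
Fix $p$ and $r$, and let $\Theta$ consist of all parameters with these two indices. Suppose that $\pi$ is known or $d\le\min(p,4)$.
\begin{enumerate}
\item[(i)] The minimax exponent $\rho^*$ is attainable on $\Theta$ if and only if
\[
\frac1q\ge\max\Big\{\frac2p,\ \frac14+\frac1p\Big\}.
\]
\item[(ii)] If $p\le4$, the largest $\gamma$ for which $\gamma\rho^*$ is attainable on $\Theta$ is $\min\{1,p/(2q)\}$.
\end{enumerate}
Part (ii) also holds for an unknown design in every dimension, if $\Theta$ is restricted to $\alpha\le1$.
\end{corollary}
Thus adaptation is always possible in $L^1$. In $L^2$ it is possible exactly when $p\ge4$, and for H\"older means exactly when $q\le4$. For $p=q=2$ the best fraction is $1/2$.

\begin{remark}
The results for $q=\infty$ also hold for the loss at a fixed interior point $x_0$. For the upper bound, average the estimator over a sufficiently small ball around $x_0$ and use the H\"older continuity of $\sigma^2$. For the lower bounds, the minimum in \eqref{eq:rho} is then attained by the second or the fourth term. These terms and $\kappa(\theta,\theta')$ come from a two-point argument on one cube (Appendix~\ref{app:lower}), and this cube can be centred at $x_0$. Hence pointwise adaptation over H\"older classes has a polynomial cost under random design, whereas the cost is logarithmic on a regular grid~\cite{CaiWang}.
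\end{remark}

\subsection{Regression with reject option}
When abstaining costs $t$, the optimal rule abstains where $\sigma^2>t$. If $\hat g$ is thresholded instead, the part of the excess risk due to the rejection region is the expectation of $|\sigma^2(X)-t|$ on the event that the two decisions differ~\cite{DHZ}. This is at most $\|\hat g-\sigma^2\|_1/c_0$. It is therefore controlled by the one loss for which Corollary~\ref{cor} gives adaptation for every $p$.

\section{Conclusion}
Aggregation cannot always reproduce the rate of the best variance procedure, because a peak of the variance in one model may look like a rough mean in another. For the classes considered here this is the only obstruction at the level of exponents, and \eqref{eq:cond} describes its effect completely. The exact logarithmic factors remain open, as do unknown designs outside Assumption~\ref{ass:design}. For such designs, \eqref{eq:cond} is still necessary.

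\appendix
\section*{Appendix}
Throughout, $n$ is large enough.

\section{Proof of Theorem~\ref{thm:upper}}
The loss is at most $2$. Treating $\cD_1$ and $\cD_2$ as independent Poisson samples therefore changes the squared risk by at most $Ce^{-cn}$, and we do so.

Let $V$ be uniform on $[0,1]^d$. Given $V$, let $V'$ be uniform on the cell of $\cQ_J$ that contains $V$. Let $\mu_J$ be the law of $(V,V)$ if $\pi$ is known, and of $(V,V')$ otherwise. Both marginals of $\mu_J$ are uniform. For every bounded $h$ and $\tau>0$,
\begin{equation}\label{eq:pair}
\int\bar h^2\,d\mu_J\ge\frac12\|h\|_2^2,\qquad\mu_J\big(|\bar h|>\tau/3\big)\ge\frac13|\{|h|>\tau\}| .
\end{equation}
Only the unknown design needs an argument. The first inequality follows from $\E[h(V)h(V')]\ge0$. For the second, as in~\cite{MS}, draw a third point $V''$ in the same cell and use $h(V)=\bar h(V,V')+\bar h(V,V'')-\bar h(V',V'')$.

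\begin{lemma}\label{lem:pseudo}
Consider a law in $\cA_\theta$ and $J\in\JJ\cap[N,N^2]$. There are a measure $\nu_J$ and a function $e_J\ge0$ with
\[
c\mu_J\le\nu_J\le C\mu_J,\qquad\|e_J\|_{L^{p/2}(\mu_J)}\le CJ^{-2a},
\]
such that the following holds. Let $\varphi$ and $g$ be deterministic and bounded by a fixed constant, and let $\varphi$ vanish outside a set of $\mu_J$-measure $w\ge\lambda/m_J$. Then, with probability at least $1-N^{-3}$,
\[
\Big|S_J(\varphi,g)-\int\varphi\,\big(\overline{\sigma^2-g}+e_J\big)\,d\nu_J\Big|+\Big|\frac1{m_J}\sum_Q\varphi(U_Q)-\int\varphi\,d\nu_J\Big|\le C\sqrt{\frac{w\lambda}{m_J}} .
\]
\end{lemma}
\begin{proof}
The cells are independent. The number of points in $Q$ is Poisson, with mean between $c_0N/J$ and $N/(c_0J)\le1/c_0$. So $Q$ produces a pseudo-observation with a probability $w_Q$ of order $(N/J)^2=m_J/J$. Given this event, the two chosen observations are independent and follow the law of $(X,Y)$ given $X\in Q$. Let $\nu_J=m_J^{-1}\sum_Qw_Q\,\mathrm{Law}(U_Q)$. The bounds on $\pi$ make $\nu_J$ comparable to $\mu_J$.

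We claim that $\E[Z_Q|U_Q]=(\overline{\sigma^2}+e_J)(U_Q)$. For an unknown design this holds with $e_J(x,x')=(f^*(x)-f^*(x'))^2/2$, whose $L^{p/2}(\mu_J)$ norm is at most $2E_J^0(f^*)_p^2$. For a known design, the coin is independent of $U_Q$, so
\[
\E[Z_Q|U_Q=(x,x)]=\big(\sigma^2+f^{*2}-2f^*\Pi_Qf^*+(\Pi_Qf^*)^2\big)(x).
\]
Thus $e_J(x,x)=(f^*-\Pi_Qf^*)^2(x)$. By scaling and equivalence of norms on polynomials, $|k_Q|\le C$. Hence $\Pi_Q$ is uniformly bounded on $L^p(Q)$. It preserves polynomials, so the norm of $e_J$ is at most $CE_J^\ell(f^*)_p^2$.

Assumption~\ref{ass:basic} gives $\E[|Z_Q|^k|U_Q]\le k!\,C^k$. In either sum, the contributions $T_Q$ of the cells, before division by $m_J$, therefore satisfy $\sum_Q\E|T_Q|^k\le k!\,C^km_Jw$ for $k\ge2$. By Bernstein's inequality, $|\sum_Q(T_Q-\E T_Q)|\le C(\sqrt{m_Jw\lambda}+\lambda)$ with probability at least $1-N^{-3}/2$. Divide by $m_J$ and use $m_Jw\ge\lambda$.
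\end{proof}

\begin{proposition}\label{prop:cand}
Under any law in $\cA_\theta$, we have $\|\hat g_\theta-\sigma^2\|_q\le C\lambda^2N^{-\rho^*(\theta)}$ with probability at least $1-C/N$.
\end{proposition}
\begin{proof}
\textbf{Step 1.} \emph{The constraints are feasible.} Let $(K,J)$ be admissible. Then $K\le J\le N^2$ and $m_J/K\ge\lambda^2$. Let $P$ be the $L^2$ projection of $\sigma^2$ onto the piecewise polynomials on $\cQ_K$. As in the previous proof, this projection is bounded on every $L^t$, $t\ge1$. So $\|P\|_\infty\le C$ and $\|\sigma^2-P\|_r\le CK^{-b}$.

Fix $I\in\cQ_K$. Let $\psi_i$ be the monomials of degree at most $\ell$, rescaled from $[0,1]^d$ to $I$ and extended by zero. On $I$, write $\hat g_{K,J}-P=\sum_iz_i\psi_i$. The normal equations are
\[
Gz=K\big(S_J(\bar\psi_i,P)\big)_i,\qquad G_{ik}=\frac K{m_J}\sum_Q(\bar\psi_i\bar\psi_k)(U_Q).
\]
By \eqref{eq:pair}, the smallest eigenvalue of $\E G$ is at least $c$. Apply Lemma~\ref{lem:pseudo} with $w=1/K$. Outside an event of probability $CN^{-3}$, the entries of $G-\E G$ are at most $C\lambda^{-1/2}$ in absolute value. Hence $G^{-1}$ is bounded, and
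\[
\sup_I|\hat g_{K,J}-P|\le C\Big(\sqrt\lambda\,\frac{\sqrt{KJ}}N+K\int_I|\sigma^2-P|+K\int_{I^2}e_J\,d\mu_J\Big).
\]
There are $O(N\lambda^2)$ triples $(K,J,I)$, so this holds for all of them with probability at least $1-C/N$.

View the last two terms as piecewise constant functions on $\cQ_K$. By Jensen's inequality, their norms in $L^r$ and $L^{p/2}$ are at most $CK^{-b}$ and $CJ^{-2a}$ respectively. Adding $|\sigma^2-P|$, we find that $\sigma^2$ satisfies \eqref{eq:feas} with $\lambda/2$ in place of $\lambda$. So does, with $\lambda$, every function close enough to $\sigma^2$ in supremum norm. In particular $\hat g_\theta$ satisfies \eqref{eq:feas}.

\textbf{Step 2.} \emph{Feasible functions are accurate.} Let $h=\hat g_\theta-\sigma^2$. We may assume $\|h\|_q>4/N$. Let $(\tau,v)$ be the dominant level of $h$, and put $t=\tau/(6\lambda)$. Add the inequalities \eqref{eq:feas} for $\hat g_\theta$ and $\sigma^2$, and average over $\{|h|>\tau\}$. H\"older's inequality gives, for all admissible $(K,J)$,
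\begin{equation}\label{eq:three}
3t\le\frac{\sqrt{KJ}}N+K^{-b}v^{-1/r}+J^{-2a}v^{-2/p}.
\end{equation}
Let $K$ be the smallest element of $\JJ$ with $K^{-b}v^{-1/r}\le t$. Then $K\le2^d(tv^{1/r})^{-1/b}$.

Suppose first that $N^2t^2/K<2^dN$. Then $t^{2+1/b}v^{1/(rb)}\le C/N$. This reads $\tau v^x\le C\lambda N^{-y}$, with
\[
x=\frac{1/r}{2b+1},\qquad y=\frac b{2b+1},\qquad y\,\frac{s+1/q}{s+x}=\frac{s+1/q}{2s+1}.
\]

Otherwise, let $J$ be the largest element of $\JJ$ not exceeding $N^2t^2/K$. Then $J\ge N$ and $\sqrt{KJ}/N\le t\le1/\lambda$, so $(K,J)$ is admissible. By \eqref{eq:three}, $t\le J^{-2a}v^{-2/p}$. Since $J\ge2^{-d}N^2t^2/K$, we obtain
\[
t^{1+4a+2a/b}\,v^{2/p+2a/(rb)}\le CN^{-4a}.
\]
This reads $\tau v^x\le C\lambda N^{-y}$, with
\[
x=\frac{2b/p+2a/r}{4ab+2a+b},\qquad y=\frac{4ab}{4ab+2a+b},\qquad y\,\frac{s+1/q}{s+x}=\kappa(\theta,\theta).
\]
In both cases, Lemmas~\ref{lem:sup} and~\ref{lem:level} give the result.
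\end{proof}

\begin{proposition}\label{prop:duel}
Consider a law in $\cA_\theta$ and deterministic $g\in\cG_\theta$, $g'\in\cG_{\theta'}$. Put
\[
\gamma=\min\{\rho^*(\theta),\rho^*(\theta'),\kappa(\theta,\theta')\}.
\]
There is a constant $C_2$ such that, if $\|g-g'\|_q>C_2(\lambda\|g-\sigma^2\|_q+\lambda^2N^{-\gamma})$, then $g$ beats $g'$ with probability at least $1-N^{-3}$.
\end{proposition}
\begin{proof}
Let $h=g-g'$ and let $(\tau,v)$ be its dominant level. By Lemma~\ref{lem:sup}, Lemma~\ref{lem:level} applies to $h$ with the exponent $s_0=\min(s,s')$.

If $(N\tau/\lambda)^2v<2^dN$, then $\tau v^{1/2}\le C\lambda N^{-1/2}$. Both $1/2$ and $(s_0+1/q)/(2s_0+1)$ are at least $\gamma$. Lemma~\ref{lem:level} then gives $\|h\|_q\le C\lambda^2N^{-\gamma}$, which is excluded for $C_2$ large. So the test \eqref{eq:duel} is carried out.

Let $w=\mu_J(|\bar h|>\tau/3)$. By \eqref{eq:pair}, $w\ge v/3$. The choice of $J$ then gives $m_Jw\ge\lambda^2/(3\tau^2)\ge\lambda$. The deviation in Lemma~\ref{lem:pseudo} is therefore at most $Cw\tau\lambda^{-1/2}$. Next,
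\[
\sigma^2-\frac{g+g'}2=\frac h2+(\sigma^2-g),\qquad\int\varphi\bar h\,d\nu_J\ge cw\tau .
\]
Bound the terms in $\sigma^2-g$ and $e_J$ by H\"older's inequality. With probability at least $1-N^{-3}$,
\[
\frac1wS_J\Big(\varphi,\frac{g+g'}2\Big)\ge c\tau-Cv^{-1/q}\|g-\sigma^2\|_q-Cv^{-2/p}J^{-2a}.
\]
It remains to show that the right-hand side is positive. If it is not, one of the following holds.
\begin{itemize}
\item $\tau v^{1/q}\le C\|g-\sigma^2\|_q$. Then Lemma~\ref{lem:level} gives $\|h\|_q\le C\lambda\|g-\sigma^2\|_q$.
\item $\tau\le Cv^{-2/p}J^{-2a}$. Since $J\ge2^{-d}(N\tau/\lambda)^2v$, we get $\tau v^x\le C\lambda N^{-y}$ with $x=(2a+2/p)/(1+4a)$ and $y=4a/(1+4a)$. Here $y$ exceeds the third term of $\rho^*(\theta)$, and $y(s_0+1/q)/(s_0+x)$ equals $\kappa(\theta,\theta)$ or $\kappa(\theta,\theta')$. Then Lemma~\ref{lem:level} gives $\|h\|_q\le C\lambda^2N^{-\gamma}$.
\end{itemize}
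Both are excluded for $C_2$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider a law in $\cA_{\theta_j}$. Condition on $\cD_1$, on the event that $\|\hat g_j-\sigma^2\|_q\le C\lambda^2N^{-\rho_j}$ (Proposition~\ref{prop:cand}). For $k\ne j$, the exponent $\gamma$ of the pair $(\theta_j,\theta_k)$ is at least $\min(\rho_j,\rho_k)$. The threshold in Proposition~\ref{prop:duel} is thus at most $C\lambda^3N^{-\min(\rho_j,\rho_k)}\le\max(\delta_j,\delta_k)$. With conditional probability at least $1-MN^{-3}$, the candidate $\hat g_j$ therefore beats every $\hat g_k$ with $\|\hat g_j-\hat g_k\|_q>\max(\delta_j,\delta_k)$.

The sequence $\delta_k$ is nondecreasing, so on this event $j$ belongs to the set in \eqref{eq:agg} and $\hat\jmath\le j$. If $\hat\jmath<j$ and $\|\hat g_{\hat\jmath}-\hat g_j\|_q>\delta_j$, the two candidates would beat each other, which is impossible. Hence $\|\hat\sigma^2-\sigma^2\|_q\le2\delta_j$. The exceptional events add at most $C/N$ to the squared risk, and $\rho_j\le1/2$.
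\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $k=\lceil\alpha\rceil$. We use the standard interpolation inequality $\|u\|_{W^{\alpha,p}}\le C\|u\|_p^{1-\alpha/k}\|u\|_{W^{k,p}}^{\alpha/k}$. Suppose that a smooth $u$ is supported in a set of volume $v$, and that its derivatives of order $i\le k$ are bounded by $AJ^{i/d}$, where $J\ge1$. Then
\begin{equation}\label{eq:bump}
\|u\|_{W^{\alpha,p}}\le CAJ^{\alpha/d}v^{1/p}.
\end{equation}

\begin{lemma}\label{lem:lower}
Let $t\in(0,1]$ and $K\in\JJ$ depend on $n$, and put $J=n^2t^2/K$. Let either $v=1/K$, or $v=1$ and $\theta'=\theta$. Suppose that, for a constant $C_1\ge1$,
\[
tK^{b'}v^{1/r'}\le C_1\qquad\text{and}\qquad\min\{J/n,\ tJ^{2a}v^{2/p}\}\le C_1 .
\]
Then $R_n(\hat g,\cP_\theta\cup\cP_{\theta'})\ge c\,tv^{1/q}(\log n)^{-3}$ for every $\hat g$, even with Gaussian noise and a fixed $\pi$.
\end{lemma}
\begin{proof}
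\textbf{Step 1.} \emph{Construction.} Put $\tau=t(\log n)^{-3}$. Fix a smooth $\chi$ with values in $[0,1]$, compactly supported in $(0,1)^d$ and equal to one at the centre. Choose $vK$ cubes $I$ of $\cQ_K$, and let $\chi_I$ be $\chi$ rescaled to $I$. For $\omega=(\omega_I)\in\{0,1\}^{vK}$, take Gaussian noise with variance
\[
\sigma_\omega^2=1+\tau\sum_I\omega_I\chi_I^2 .
\]
If $J\le C_1n$, take the mean $f_\omega=0$. Otherwise $K\le n\le J\le n^2$ and $tJ^{2a}v^{2/p}\le C_1$. In that case fix a smooth $\psi$, compactly supported in $(-1,1)^d$, with $\sum_{z\in\mathbb Z^d}\psi(x-z)^2=1$ for all $x$. With independent standard normal variables $\xi_{I,z}$, put
\[
f_\omega=\sqrt\tau\sum_I(1-\omega_I)\chi_I\,\Xi_I,\qquad\Xi_I(x)=\sum_z\xi_{I,z}\,\psi(J^{1/d}x-z).
\]
The field $\Xi_I$ has variance one at every point. Its values at $x$ and $x'$ are independent when $|x-x'|_\infty\ge2J^{-1/d}$. Let $\mathbb Q_\omega$ be the law of the sample, averaged over the $\xi_{I,z}$.

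\textbf{Step 2.} \emph{Neighbouring hypotheses are close.} Given the design, the responses are centred Gaussian under $\mathbb Q_\omega$, with a covariance matrix $\Sigma_\omega\succeq\mathrm{Id}$. Let $\omega$ and $\omega'$ differ on one cube $I$, and let $\Delta=\Sigma_\omega-\Sigma_{\omega'}$. The sum of the two conditional Kullback--Leibler divergences is
\[
\tfrac12\operatorname{tr}\big(\Sigma_\omega^{-1}\Delta\Sigma_{\omega'}^{-1}\Delta\big)\le\tfrac12\|\Delta\|_F^2 .
\]
If $J\le C_1n$, then $\Delta$ is diagonal and $\E\|\Delta\|_F^2\le Cn\tau^2/K$. Otherwise the diagonal of $\Delta$ vanishes, because $\Xi_I$ has variance one. The other entries are bounded by $\tau$, and $\Delta_{ik}=0$ unless $X_i\in I$ and $|X_i-X_k|_\infty<2J^{-1/d}$. Then $\E\|\Delta\|_F^2\le Cn^2\tau^2/(KJ)$. In both cases the bound is at most $C(\log n)^{-6}$. By Pinsker's inequality, the total variation distance between $\mathbb Q_\omega$ and $\mathbb Q_{\omega'}$ tends to zero, uniformly over neighbours.

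\textbf{Step 3.} \emph{The hypotheses belong to the models.} By \eqref{eq:bump},
\[
\|\sigma_\omega^2-1\|_{W^{\beta',r'}}\le C\tau K^{b'}v^{1/r'}\to0 .
\]
When the mean is random, it involves $O(J)$ of the $\xi_{I,z}$. With probability tending to one, all of them are bounded by $\log n$. On this event $\|f_\omega\|_\infty\le C\sqrt\tau\log n\to0$, and by \eqref{eq:bump}
\[
\|f_\omega\|_{W^{\alpha,p}}\le C\sqrt\tau\,(\log n)J^av^{1/p}\to0 .
\]
Condition the $\xi_{I,z}$ on this event. This changes each $\mathbb Q_\omega$ by $o(1)$ in total variation, so neighbours are at distance at most $1/2$.

If $v=1$, each resulting law is a mixture over $\cP_\theta$. If $v=1/K$, there are two laws. The one with $\omega=0$ has constant variance and is a mixture over $\cP_\theta$. The one with $\omega=1$ has mean zero and comes from $\cP_{\theta'}$.

\textbf{Step 4.} \emph{Assouad's argument.} For neighbours that differ on $I$,
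\[
\int_I|\hat g-\sigma_\omega^2|+\int_I|\hat g-\sigma_{\omega'}^2|\ge\tau\int\chi_I^2\ge c\tau/K .
\]
The expectations of the two terms, under their respective laws, thus add up to at least $c\tau/(2K)$. Sum over $I$ and average over $\omega$. For some $\omega$, the expected $L^1$ error on the union of the chosen cubes is at least $c\tau v$. This union has volume $v$, so H\"older's inequality gives $\E\|\hat g-\sigma_\omega^2\|_q\ge c\tau v^{1/q}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:lower} with the following choices, where $K$ is rounded to $\JJ$ and $\theta'=\theta$ in the first three rows.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c|c}
v&K&t&\text{bounded quantity}&\text{order of }tv^{1/q}\\\hline
1&t^{-1/b}&n^{-b/(2b+1)}&J/n&t\\
1/K&t^{-1/s}&n^{-s/(2s+1)}&J/n&n^{-(s+1/q)/(2s+1)}\\
1&t^{-1/b}&n^{-4ab/(4ab+2a+b)}&tJ^{2a}&t\\
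1/K&t^{-1/s'}&n^{-4as'/((1+4a)s'+2a+2/p)}&tJ^{2a}v^{2/p}&n^{-\kappa(\theta,\theta')}
\end{array}
\]
In each row $tK^{b'}v^{1/r'}$ is bounded. The last row gives the second claim. The four rows with $\theta'=\theta$ give the first.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
Necessity follows from Theorem~\ref{thm:lower}. Conversely, assume \eqref{eq:cond}.

\textbf{Step 1.} \emph{Reduction for an unknown design.} Write
\begin{equation}\label{eq:kappa2}
\kappa(\theta,\theta')=\frac{s'+1/q}{s'+1/2+(s'+2/p)/(4a)} .
\end{equation}
Suppose that $a\ge\max(1/4,1/p)$. The denominator is then at most $2s'+1$, so $\kappa(\theta,\theta')$ is at least the second term of $\rho^*(\theta')$. Also, the third term of \eqref{eq:rho} is at least the first. So, in this range, the set of functions $\rho$ satisfying \eqref{eq:cond} does not depend on the value of $a$. If $\pi$ is unknown and $\alpha>1$, Assumption~\ref{ass:design} puts both $a$ and $1/d$ in this range. We may then replace $a$ by $1/d$, since $W^{\alpha,p}\subset W^{1,p}$. After this replacement, \eqref{eq:jackson} shows that each of the original models is contained in the corresponding $\cA_\theta$ for $\ell$ and $L_0$ large enough. Theorem~\ref{thm:upper} now settles the case of a finite $\Theta$.

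\textbf{Step 2.} \emph{Arbitrary collections.} Let $\Theta_k$ be the set of $\theta\in\Theta$ with $a,s\ge1/k$ and $a,b\le k$ whose model is contained in $\cA_\theta$ for $\ell=L_0=k$. These sets increase to $\Theta$.

Split $\Theta_k$ into finitely many pieces of small diameter in the coordinates $(a,1/p,b,1/r)$. For the $j$th piece, let $\theta_j$ be formed by the infima of $a,p,b,r$, and let $\rho_j=(\sup\rho-1/k)_+$, with the supremum taken over the piece. Then $\cA_\theta\subset\cA_{\theta_j}$ for every $\theta$ in the piece. In these coordinates, $\rho^*$ and $\kappa$ are uniformly continuous on compact sets of parameters. So, if the pieces are small enough, the $\theta_j$ are parameters and the pairs $(\theta_j,\rho_j)$ satisfy the hypothesis of Theorem~\ref{thm:upper}.

We obtain estimators $\hat g^{(k)}$ and an increasing sequence $n_k$ such that
\[
R_n(\hat g^{(k)},\cP_\theta)\le n^{-\rho(\theta)+2/k}\qquad\text{for all }\theta\in\Theta_k\text{ and }n\ge n_k .
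\]
Using $\hat g^{(k)}$ when $n_k\le n<n_{k+1}$ shows that $\rho$ is attainable.\qed

\section{Proof of Corollary~\ref{cor}}
Put $x(a)=(2a+2/p)/(1+4a)$ and $y(a)=4a/(1+4a)$, so that
\[
\kappa(\theta,\theta')=y(a)\,\frac{s'+1/q}{s'+x(a)} .
\]
The function $x$ is monotone, so its maximum on $[0,1/4]$ is $x_*=\max\{2/p,1/4+1/p\}$. By \eqref{eq:rho}, we have $\rho^*(\theta)\le y(a\wedge1/4)$, and $\rho^*(\theta)$ tends to this bound as $b\to\infty$. By \eqref{eq:kappa2}, $\kappa$ increases with $a$. Therefore
\[
\kappa(\theta,\theta')\ge y(a\wedge1/4)\,\frac{s'+1/q}{s'+x_*}\ge\min\Big\{1,\frac1{qx_*}\Big\}\,\rho^*(\theta).
\]
Since $x_*=2/p$ for $p\le4$, Theorem~\ref{thm:main} gives the attainability claims in (i) and (ii).

Suppose that $1/q<x_*$. Choose $a\in(0,1/4)$ with $x(a)>1/q$. Then $\kappa(\theta,\theta')<y(a)<1/2$ for every $\theta'$. Take $a'=1$ and $b'$ so large that $\rho^*(\theta')>y(a)$. As $\kappa(\theta,\theta')$ does not depend on $b$, we can then take $b$ so large that $\rho^*(\theta)>\kappa(\theta,\theta')$. Thus $\rho^*$ violates \eqref{eq:cond}, which proves (i).

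Finally, let $\gamma\rho^*$ be attainable, so that $\gamma\le1$. Fix $\theta'$ and take $a$ so small that $y(a)<\rho^*(\theta')$. Letting $b\to\infty$ in \eqref{eq:cond} gives $\gamma\le(s'+1/q)/(s'+x(a))$. Letting $a\to0$ and then $s'\to0$ gives $\gamma\le p/(2q)$. This argument works with $\alpha,\alpha'\le1$, which proves the last assertion as well.\qed

\section{Technical lemmas}
\begin{lemma}\label{lem:sup}
Every $g\in\cG_\theta$ satisfies $E_K^\ell(g)_\infty\le CK^{-s}$ for all $K\in\JJ$. In particular, $\cG_\theta$ is separable for $\|\cdot\|_\infty$.
\end{lemma}
\begin{proof}
Let $P_K$ be a best $L^r$ approximation of $g$ on $\cQ_K$. By scaling and equivalence of norms on polynomials,
\[
\|P_{2^dK}-P_K\|_\infty\le CK^{1/r}\|P_{2^dK}-P_K\|_r\le CK^{-s}.
\]
Sum this geometric series, and use that $P_K\to g$ in $L^r$.
\end{proof}

\begin{lemma}\label{lem:level}
Let $\|h\|_\infty\le2$, $\|h\|_q>4/N$ and $E_K^\ell(h)_\infty\le C_1K^{-s}$ for all $K\in\JJ$, where $s>0$. The dominant level $(\tau,v)$ of $h$ satisfies $\|h\|_q\le C\lambda\tau v^{1/q}$. If moreover $\tau v^x\le C_1\lambda N^{-y}$ for some $x\ge0$ and $y>0$, then
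\[
\|h\|_q\le C\lambda^2N^{-\min\{y,\ y(s+1/q)/(s+x)\}} .
\]
\end{lemma}
\begin{proof}
Let $H=\|h\|_\infty$ and $\tau_j=2^{-j}H$. Almost everywhere,
\[
|h|\le\frac2N+\sum_{j\ge1:\ \tau_j\ge1/N}2\tau_j\mathbf 1\{|h|>\tau_j\}.
\]
The sum has at most $C\lambda$ terms, each of $L^q$ norm at most $2\tau v^{1/q}$. Since $2/N\le\|h\|_q/2$, the first claim follows.

Let $K$ be the smallest element of $\JJ$ with $C_1K^{-s}\le H/8$, so that $K\le CH^{-1/s}$. There is a piecewise polynomial $P$ on $\cQ_K$ with $\|h-P\|_\infty\le H/8$, and thus $\|P\|_\infty\ge7H/8$. On a cube, the gradient of a polynomial is bounded by a constant times its supremum divided by the side length. Hence $|P|>5H/8$ on a fixed fraction of some cube of $\cQ_K$. There $|h|>H/2\ge\tau$. So $v\ge c/K$, which gives $\tau\le Cv^s$.

If $x\le1/q$, then $\tau v^{1/q}\le\tau v^x\le C_1\lambda N^{-y}$. Otherwise $\eta=(s+1/q)/(s+x)$ lies in $(0,1)$, and
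\[
\tau v^{1/q}=(\tau v^x)^\eta(\tau v^{-s})^{1-\eta}\le C\lambda N^{-y\eta}.
\]
Combining either bound with the first claim completes the proof.
\end{proof}

\end{document}
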